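\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\MI}{\mathsf{I}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}
\title{A Sharp Limit on Decentralized Regression Based on Locally Selected Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized kernel ridge regression with data-dependent random features, every node selects $D$ features from its own labels, and a network of $J$ nodes then fits the coefficients. We determine how much this design can gain in worst-case risk, for fixed inputs, Gaussian noise, and a compact, convex, symmetric class of targets. The reference is the best baseline that fits $600D$ label-independent features jointly and adds a predictor trained on one node alone. For every such class, selection rule, and protocol, the gain over the baseline is $O(D^{1/5})$, however large the network. If the nodes have the same inputs, it is also $O(\sqrt J)$. A class built from bands of Fourier features matches these bounds, so with common inputs the largest possible gain is $\Theta(\min\{\sqrt J,D^{1/5}\})$. On a class of the same kind, the consensus objective of Yang et al., with a bandwise energy score, gains a factor of order at least $\min\{\sqrt J,(D/\log J)^{1/5}\}$ once this quantity is large.
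\end{abstract}

\section{Introduction}
\IEEEPARstart{K}{ernel} ridge regression (KRR) expresses its solution through the training inputs, which is inconvenient when the inputs are spread over a network. Random features (RFs, \cite{rahimi}) replace this expression by a short coefficient vector. If all nodes use the same features, they can agree on the coefficients by consensus, as in the algorithm DKLA \cite{xu}. With enough samples on each node, decentralized training of common RFs attains the centralized minimax rate \cite{richards}.

Messages grow with the number of features, so it pays to choose them well. The energy score of \cite{shahrampour}, for instance, keeps the candidates that correlate most strongly with the labels. Yang et al.\ \cite{yang} brought such data-dependent RFs (DDRFs) to networks. In their algorithm DeKRR-DDRF, each node selects features from its own data, and a penalty then draws the predictions of neighbors together. On ten nodes they report an average error reduction of $25.5\%$ relative to DKLA. Their analysis concerns convergence of the iteration and leaves open how large the statistical gain can be.

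Two effects can contribute to such a gain. First, a node can fit parts of the target that fixed features miss. This needs no network, since the node can add a private predictor to a shared model, as in federated residual learning \cite{agarwal}. Second, the other nodes can help to fit the features that this node selected. Only the second effect calls for consensus between different feature spaces. It might be expected to be worth a factor $J$, the increase in sample size on $J$ nodes.

This paper determines the size of the second effect. We work with fixed inputs, Gaussian noise, and worst-case risk over a compact, convex, symmetric class. Balls in the reproducing kernel Hilbert space of a continuous kernel are such classes, and so are $\ell_1$ and group-norm balls over a finite dictionary. Our contributions are the following.
\begin{itemize}
\item We prove a lower bound for all algorithms in which a node selects $D$ features before it sees the labels of others. Their risk is at least $cD^{-1/5}$ times that of the best baseline with $600D$ label-independent features and a private predictor. The inputs may be non-IID and imbalanced. With common inputs, the factor improves to $c/\min\{\sqrt J,D^{1/5}\}$ (Theorem~\ref{thm:lower}).
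\item For Fourier classes on a common grid that treat at least $1200D$ frequencies symmetrically, the same bound holds relative to an \emph{isolated node} (Corollary~\ref{cor:isolated}).
\item We construct a class that attains the bound up to a constant. Thus, with common inputs, the largest gain grows like $\sqrt J$ and stops growing at $J\asymp D^{2/5}$. With a bandwise score, the objective of DeKRR-DDRF attains the bound up to a logarithmic factor when the gain is large (Theorem~\ref{thm:example} and Corollary~\ref{cor:sharp}).
\end{itemize}

Earlier theory for networks of different models takes the models as given. Alternating distillation between two kernels degrades \cite{afonin}, while distillation with a common kernel and public inputs is nearly minimax optimal \cite{park}. For agents that hold prescribed features and pass on predictions, optimal bounds in the depth of the network are known \cite{pal,bateni}. These results concern particular ways of exchanging predictions. Our bound allows unlimited communication, and its source is the selection step. The closest question we know of is the adaption problem of information-based complexity, which asks for the largest gain from adaptive or randomized \emph{measurements} over all convex classes \cite{krieg}. Here the measurements are fixed and noisy, and the approximation space adapts. We are not aware of an earlier bound for that problem.

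\noindent\textbf{Organization and Notations.} Section~\ref{sec:model} defines the two families of algorithms. Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:example} gives the matching example, and Section~\ref{sec:end} concludes.

We write $\|\cdot\|$ for a Hilbert or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. $P_V$ is the orthogonal projector onto $V$. Mutual information is $\MI$, and $\mmse(w|Y)=\E\|w-\E[w|Y]\|^2$. The letters $Z,Z_0,Z_1,\ldots$ denote independent standard Gaussian vectors, independent of the target. Logarithms are natural, and $c>0$ denotes an absolute constant.

\section{Decentralized Regression with Locally Selected Features}\label{sec:model}
\subsection{Problem Formulation}
Node $j\in\{1,\ldots,J\}$ holds fixed inputs $x_{j,1},\ldots,x_{j,N_j}$ in a compact set $\mathcal X\subset\mathbb R^d$, with labels
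\[
y_{j,i}=f(x_{j,i})+\sigma\xi_{j,i},
\]
where $\sigma>0$ and the $\xi_{j,i}$ are independent standard Gaussians. The target $f$ belongs to a compact convex set $\F\subset C(\mathcal X)$ with $\F=-\F$. Algorithms may know $\F$, $\sigma$, and all inputs.

The results hold for each node separately, so we state them for node~1. Its error is measured in $L^2(\rho)$, for an arbitrary known test distribution $\rho$, and the risk of its output $\hat f$ is $\sup_{f\in\F}\E\|\hat f-f\|^2$. After division by $\sigma$, its labels are
\[
Y=Xf+Z,\qquad Xf:=\big(f(x_{1,i})/\sigma\big)_{i\le N_1}.
\]
The size of the network relative to this node is the smallest $\Lambda\ge1$ such that
\begin{equation}\label{eq:Lambda}
\sum_{j=1}^J\sum_{i=1}^{N_j}f(x_{j,i})^2\le\Lambda\sum_{i=1}^{N_1}f(x_{1,i})^2\qquad\text{for all }f\in\F,
\end{equation}
with $\Lambda=\infty$ if there is none. If all nodes have the same inputs, then $\Lambda\le J$.

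\subsection{Local Selection in Decentralized Settings}
A \emph{local selection algorithm with $D$ features} has two measurable, possibly randomized, stages.
\begin{enumerate}
\item Using no labels other than $Y$, node 1 chooses a subspace $\hat V\subset L^2(\rho)$ of dimension at most $D$.
\item Using all labels in the network, it outputs some $\hat f\in\hat V$.
\end{enumerate}
Let $\cR_D$ be the infimum of the risk over these algorithms. For a given kernel, DeKRR-DDRF \cite[Algorithm~1]{yang} belongs to this family, whatever its score function, candidate pool, graph, penalties, and number of iterations. The family also allows features that are not Fourier features.

\subsection{Baseline Construction}
Fixed features alone would be an uninformative reference. On a ball of dimension larger than their number, their error grows with the radius, while least squares on one node with injective $X$ has bounded error. We therefore allow a private predictor, following the model separation of \cite{agarwal}.

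A \emph{baseline with $D'$ features} fixes a subspace $V$ of dimension at most $D'$ before any label is seen. It outputs $\tilde f(Y)+v$, where $\tilde f$ is any estimator based on the labels of node 1, and only $v\in V$ may depend on the other labels. Let $\cB_{D'}$ be the infimum of the risk over baselines. The part of the error that the network cannot affect is
\[
\cE_{D'}:=\inf_{\dim V\le D'}\ \inf_{\tilde f}\ \sup_{f\in\F}\E\big\|P_{V^\perp}\big(\tilde f(Y)-f\big)\big\|^2 .
\]
In particular, $\cE_0$ is the minimax risk of an isolated node. For all $D$ and $D'$,
\begin{equation}\label{eq:sandwich}
\cE_{D'}\le\cB_{D'}\le\cE_{D'}+\cR_D .
\end{equation}
The first inequality follows by projecting onto $V^\perp$. For the second, take the output $\hat f$ of a local selection algorithm and use the baseline $P_{V^\perp}\tilde f+P_V\hat f$. If all nodes have the same inputs and test distribution, they can all use the same $V$ and the same $P_V\hat f$. The joint part of the baseline is then one common coefficient vector.

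\section{Lower Bound Analysis}\label{sec:lower}
This section bounds the gain of local selection over the baseline. The difficulty is that $\F$ has no preferred coordinates, and that a node can sometimes locate a signal that it cannot estimate.

\begin{theorem}\label{thm:lower}
In the setting of Section~\ref{sec:model}, for every $D\ge1$,
\[
\cR_D\ \ge\ \frac{c\,\cB_{600D}}{\min\{\sqrt\Lambda,\ D^{1/5}\}} .
\]
The constant $c$ does not depend on the class, the inputs, the noise level, the test distribution, or the network.
\end{theorem}

The exponents can be anticipated as follows. Average $k$ independent targets, each just too weak for one node to estimate. The average lies in $\F$. Its energy is smaller by a factor $k$, but the signal-to-noise ratio of each summand is smaller by a factor $k^2$. The network makes up for this only if $\Lambda\gtrsim k^2$. Moreover, the node has $D/k$ features for each summand, and in dimension $D/k$ detection needs $\sqrt{D/k}$ times fewer samples than estimation \cite{ingster}. Selection therefore fails once $k^2\gtrsim\sqrt{D/k}$, that is, once $k\gtrsim D^{1/5}$.

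The proof uses four standard facts.
\begin{enumerate}
\item[(F1)] For a Gaussian linear observation of a parameter in a compact finite-dimensional set, under a quadratic loss, the minimax risk equals the largest Bayes risk \cite{wald}.
\item[(F2)] For a bounded random vector $u$, $\frac{d}{dt}\MI(u;\sqrt t\,u+Z)=\frac12\mmse(u|\sqrt t\,u+Z)$ \cite{gsv}.
\item[(F3)] For a fixed symmetric matrix $C$ and a random symmetric matrix $S$, $\E\Tr e^{C+S}\le\Tr\exp(C+\log\E e^{S})$. This consequence of Lieb's theorem is \cite[Corollary~3.3]{tropp}.
\item[(F4)] If $u'$ has the law of $u$ and is independent of $U$, then $\E\,\phi(u,U)\le\MI(u;U)+\log\E e^{\phi(u',U)}$ for every measurable $\phi\ge0$. This is the Donsker--Varadhan inequality \cite[Chapter~4]{blm}.
\end{enumerate}

\subsection{Reduction to a Prior with Spread Error}
Put $D'=600D$, $\cE=\cE_{D'}$, and
\begin{equation}\label{eq:km}
k=\min\big\{\lceil\sqrt{8\Lambda}\rceil,\ \lceil100D^{1/5}\rceil\big\},\qquad m=32D/k .
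\end{equation}
By \eqref{eq:sandwich}, it is enough to prove $\cR_D\ge c\,\cE/k$. We may assume $\cE>0$.

We may also assume that $\F$ has finite-dimensional span. Indeed, let $\F_\delta\subset\F$ be the symmetric convex hull of a finite $\delta$-net in the supremum norm. Passing to $\F_\delta$ does not increase $\cR_D$ or $\Lambda$. In a pair $(V,\tilde f)$ for $\F_\delta$, we can replace $P_{V^\perp}\tilde f$ by its nearest point in $P_{V^\perp}\F_\delta$. The loss is then at most $4\sup_{f\in\F}\|f\|^2$. Moving $f$ by $\delta$ changes this loss by $O(\delta)$, and it changes the law of $Y$ by $O(\delta)$ in total variation. Hence $\cE(\F)\le\cE(\F_\delta)+O(\delta)$, and we can let $\delta\to0$.

Let $\mathcal H$ be the finite-dimensional subspace of $L^2(\rho)$ spanned by $\F$. For a random target $f$ and an independent standard Brownian motion $B_t$, put
\[
Y_t=tXf+B_t .
\]
Then $Y_1$ has the law of $Y$, and the posterior given $(Y_s)_{s\le t}$ depends only on $Y_t$. This family of posteriors is the stochastic localization process \cite{eldan,elalaoui}. The first lemma gives a prior whose error is spread over many directions and survives some extra data. Its log-determinant potential is borrowed from optimal design \cite{kiefer}.

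\begin{lemma}\label{lem:prior}
There are a prior $\pi$ on $\F$ and a linear map $L:L^2(\rho)\to\mathcal H$ with $\|L\|^2\le4/\cE$ such that, for $f\sim\pi$ and $w=Lf$, the matrix $M=\E\Cov(w|Y_1)$ satisfies
\begin{equation}\label{eq:prior}
\Tr M=1,\qquad M\preceq\frac{I}{300D},\qquad \mmse(w|Y_{9/8})\ge\frac78 .
\end{equation}
\end{lemma}

\begin{proof}
For a prior $\pi$, let $M_\pi(t)=\E\Cov(f|Y_t)$, an operator on $\mathcal H$. By Bayes' formula and dominated convergence, it is weakly continuous in $\pi$. It is concave in $\pi$ in the order $\preceq$, because revealing the component of a mixture can only reduce the error matrix (cf.\ \cite{gwsv}). Let $\kappa=\cE/(2D')$, and choose $\pi$ to maximize $\log\det(I+M_\pi(9/8)/\kappa)$. Write
\[
M_+=M_\pi(9/8),\qquad G_+=(I+M_+/\kappa)^{-1},\qquad b_+=\Tr G_+M_+ .
\]
Mixing $\pi$ with another prior $\pi'$, using concavity, and differentiating at mixing weight zero gives $\Tr G_+M_{\pi'}(9/8)\le b_+$. Scaling a prior by $\sqrt{8/9}$ keeps it on $\F$, and the error matrix of the scaled prior at time $9/8$ is $8/9$ times the original one at time $1$. Therefore
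\begin{equation}\label{eq:allpriors}
\Tr G_+M_{\pi'}(1)\le\tfrac98b_+\qquad\text{for every prior }\pi'.
\end{equation}

Let $V$ be spanned by the eigenvectors of $M_+$ with eigenvalue above $\kappa$. Each contributes at least $\kappa/2$ to $b_+$, so $\dim V\le2b_+/\kappa$. Also $G_+\succeq\frac12P_{V^\perp}$ on $\mathcal H$. If $b_+\le\cE/4$, then $\dim V\le D'$, and (F1) with \eqref{eq:allpriors} gives $\cE\le\frac94b_+<\cE$. Hence $b_+>\cE/4$.

Now let $M_1=M_\pi(1)$, $G_1=(I+M_1/\kappa)^{-1}$, and $b=\Tr G_1M_1$. Since $M_1\succeq M_+$, we have $G_1\preceq G_+$, and thus $b=\kappa\Tr(I-G_1)\ge b_+$. Take $L=(G_1/b)^{1/2}P_{\mathcal H}$. Then $\|L\|^2\le4/\cE$, and $M=\kappa(I-G_1)/b$ has trace one and norm at most $\kappa/b\le2/D'$. Finally, by \eqref{eq:allpriors},
\[
1-\mmse(w|Y_{9/8})=\frac{\Tr G_1(M_1-M_+)}b\le\frac{\Tr G_+(M_1-M_+)}b\le\frac{b_+}{8b}\le\frac18 .\qedhere
\]
\end{proof}

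We will construct a prior, independent of the algorithm, under which every local selection algorithm satisfies
\begin{equation}\label{eq:goal}
r:=\E\|L(\hat f-f)\|^2\ge\frac1{700^2\,k}.
\end{equation}
Since $\|L\|^2\le4/\cE$, this proves Theorem~\ref{thm:lower}. We condition on the internal randomness of the algorithm. Let $P$ be the orthogonal projector onto $L\hat V$. It is a function of $Y$, its rank is at most $D$, and
\begin{equation}\label{eq:proj}
r\ge\E\|(I-P)Lf\|^2 .
\end{equation}
Under the prior $\pi$, let $A=\Cov(w|Y_1)$, and let $T$ be the spectral projector of $A$ for the eigenvalues above $1/m$. Since $T\preceq mA$, \eqref{eq:km} and \eqref{eq:prior} give
\begin{equation}\label{eq:ET}
\E T\preceq mM\preceq I/k .
\end{equation}
There are three cases, according to the size of $\E\Tr TA$ and to the term that attains the minimum in \eqref{eq:km}.

In the first two cases the target is $f=\frac1k\sum_{l=1}^kf_l$, where the $f_l$ are independent with law $\pi$. We put $w_l=Lf_l$ and $S_l=Xf_l+Z_l$, and write $A_l,T_l$ for the copies of $A,T$ computed from $S_l$.

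\subsection{Case 1: The Posterior Needs Too Many Features}
Suppose $\E\Tr TA\le1/2$. The labels of node 1 can be generated as $Y=\frac1k\sum_lS_l+\sqrt{1-1/k}\,Z_0$. Given $S_1,\ldots,S_k$ and $Z_0$, the projector $P$ is fixed, and the $w_l$ are independent with covariances $A_l$. Put $\bar A=\frac1k\sum_l(I-T_l)A_l$. By \eqref{eq:proj},
\[
r\ge\frac1{k^2}\,\E\Tr\Big[(I-P)\sum_lA_l\Big]\ge\frac1k\,\E\Tr(I-P)\bar A .
\]
We have $0\preceq\E\bar A\preceq M$ and $\|(I-T)A\|_F^2\le\Tr A/m$. Independence gives
\[
\E\|\bar A\|_F^2\le\|\E\bar A\|_F^2+\frac1k\E\|(I-T)A\|_F^2\le\frac1{300D}+\frac1{32D}\le\frac1{16D}.
\]
As $\|P\|_F^2\le D$, it follows that $\E\Tr P\bar A\le1/4$. Since $\E\Tr\bar A\ge1/2$, we obtain $r\ge1/(4k)$.

\subsection{Case 2: The Network Has Too Few Labels}
Suppose $\E\Tr TA>1/2$ and $k=\lceil\sqrt{8\Lambda}\rceil$. Let
\[
U=\frac k{\sqrt8}Xf+Z=\frac1{\sqrt8}\sum_lXf_l+Z .
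\]
By \eqref{eq:Lambda}, the map $f\mapsto(f(x_{j,i})/\sigma)_{j,i}$ equals $(k/\sqrt8)\,\Gamma X$ on the span of $\F$, for some contraction $\Gamma$. All scaled labels can therefore be generated as $\Gamma U+(I-\Gamma\Gamma^\top)^{1/2}Z_0$, so we may regard $\hat f$ as a function of $(U,Z_0)$.

Let $\cA_l$ be the $\sigma$-field generated by $U$, $Z_0$, all $S_i$, and all $f_i$ with $i\ne l$. Define
\[
\zeta_l=T_l\big(w_l-\E[w_l|\cA_l]\big).
\]
The posterior of $f_l$ given $\cA_l$ depends only on $S_l$ and $Xf_l/\sqrt8+Z$, and these two observations are together equivalent to $Y_{9/8}$. By orthogonality and \eqref{eq:prior},
\[
a:=\E\|\zeta_l\|^2=\E\Tr TA-\E\big\|T_l\big(\E[w_l|\cA_l]-\E[w_l|S_l]\big)\big\|^2\ge\frac12-\frac18 .
\]
Given $Z$, the $\zeta_l$ are independent with a common mean $\bar\zeta$. Since $T_1$ is independent of $Z$, \eqref{eq:ET} yields
\[
\E\|\bar\zeta\|^2=\E\langle\zeta_1,T_1\bar\zeta\rangle\le\big(a\,\E\|\bar\zeta\|^2/k\big)^{1/2}.
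\]
Thus $\E\|\bar\zeta\|^2\le a/k$, and $\E\|\sum_l\zeta_l\|^2=ka+k(k-1)\E\|\bar\zeta\|^2\le2ka$.

Let $\Delta=\sum_lw_l-kL\hat f$. The vector $\Delta-w_l$ is $\cA_l$-measurable, so $\E\langle\Delta,\zeta_l\rangle=a$. The Cauchy--Schwarz inequality gives $k^2r=\E\|\Delta\|^2\ge(ka)^2/(2ka)$. Hence $r\ge3/(16k)$.

\subsection{Case 3: The Node Cannot Find the Features}
Suppose $\E\Tr TA>1/2$ and $k=\lceil100D^{1/5}\rceil$. The prior $\pi$ itself may now be unsuitable, because $Xf$ may contain a strong signal that reveals where $Lf$ lies. The next lemma uses convexity to remove such signals.

Call a function $\Phi$ \emph{admissible} if it is convex and nonnegative, and $\Phi(sx)\le s^2\Phi(x)$ for all $x$ and all $s\in[0,1]$.

\begin{lemma}\label{lem:quiet}
There is a symmetric random element $h$ of $\F$ such that $u=Xh$ and $v=2Lh$ satisfy
\begin{gather}
\|u\|^2\le2m,\qquad\|v\|\le1,\qquad\E\|v\|^2\ge\frac1{24},\qquad\E vv^\top\preceq\frac I{300D},\label{eq:uv}\\
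\E\Phi(u)\le\E\Phi(Z)\qquad\text{for every admissible }\Phi.\label{eq:dom}
\end{gather}
\end{lemma}

\begin{proof}
Let $f\sim\pi$ and $Q=\sqrt m\,w+Z_0$. For $1\le t\le9/8$, define
\[
g_t=\E[f|Y_t,Q]-\E[f|Y_t].
\]
Convexity and symmetry give $g_t/2\in\F$. By the law of total covariance,
\[
\E(Lg_t)(Lg_t)^\top=\E\Cov(w|Y_t)-\E\Cov(w|Y_t,Q)\preceq M .
\]
Given $Y_1$, the best affine predictor of $w$ from $Q$ has error covariance $A(I+mA)^{-1}\preceq A-\frac12TA$. Hence $\mmse(w|Y_t,Q)\le\mmse(w|Y_1,Q)\le3/4$. With \eqref{eq:prior}, this gives $\E\|Lg_t\|^2\ge1/8$.

Next, $\MI(Q;Y_t)=\MI(f;Y_t)-\MI(f;Y_t|Q)$. Applying (F2) to both terms, the second conditionally on $Q$, shows that the derivative of this quantity is $\frac12\E\|Xg_t\|^2$. Therefore
\[
\frac12\int_1^{9/8}\E\|Xg_t\|^2\,dt\le\MI(Q;f)-\MI(Q;Y_1)=\MI(Q;f|Y_1)\le\frac m2\,\E\Tr A=\frac m2 .
\]
Fix a $t\in[1,9/8]$ for which $g=g_t$ satisfies $\E\|Xg\|^2\le8m$.

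As in \cite{gwsv}, we express estimation errors through the noise. Since $Xf=(Y_t-B_t)/t$,
\[
\tfrac12Xg=\tfrac12\E[B_t/t\,|\,Y_t]+\tfrac12\E[-B_t/t\,|\,Y_t,Q].
\]
Jensen's inequality gives $\E\Phi(\pm Xg/2)\le\E\Phi(Z/\sqrt t)\le\E\Phi(Z)$ for admissible $\Phi$.

It remains to make the norms bounded. Let $\varrho=\max\{1,\|Lg\|^2,\|Xg\|^2/(8m)\}$, so that $1\le\E\varrho\le3$. Reweight the law of $g$ by the density $\varrho/\E\varrho$, and let $h=\pm g/(2\sqrt\varrho)$ with an independent fair sign. Then $h\in\F$, and the two norm bounds in \eqref{eq:uv} hold. With the expectations on the right taken under the original law,
\[
\E vv^\top=\frac{\E(Lg)(Lg)^\top}{\E\varrho},\qquad
\E\Phi(u)=\frac{\E\big[\varrho\,\Phi\big(\pm Xg/(2\sqrt\varrho)\big)\big]}{\E\varrho}\le\E\Phi(\pm Xg/2).
\]
The remaining claims follow.
\end{proof}

The following lemma is the source of the exponent $1/5$. It shows that a weak observation of $u$ does not reveal a subspace containing $v$.

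\begin{lemma}\label{lem:select}
Let $(u,v)$ be as in Lemma~\ref{lem:quiet}. Every orthogonal projector $P$ of rank at most $D$ that is a function of $u/k+Z$ satisfies
\begin{equation}\label{eq:capture}
\E\|Pv\|^2\le1/100 .
\end{equation}
Moreover, $\bar v=\E[v\,|\,u/k+Z]$ satisfies $\E\|\bar v\|^2\le\min\{1/100,\ 36/k\}$.
\end{lemma}

\begin{proof}
Let $\tau=k^{-2}$ and $U_t=tu+W_t$, where $W$ is a standard Brownian motion independent of $(u,v)$. Given $(u,v)$, the vector $kU_\tau$ has the law of $u/k+Z$, so we may write $P=P(U_\tau)$. For $t<\tau$, define
\[
P_t(y)=\E P\big(y+\sqrt{\tau-t}\,Z\big),\qquad H_i=\partial_iP_t(U_t),\qquad R_t=\big(I+P_t(U_t)\big)^{-1}.
\]
The function $P_t(y)$ is smooth and solves the backward heat equation, and $I/2\preceq R_t\preceq I$. Writing $Z^{(i)}$ for the coordinates of $Z$, we have $\partial_iP_t(y)=\E[P(y+\sqrt{\tau-t}\,Z)Z^{(i)}]/\sqrt{\tau-t}$. Bessel's inequality gives
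\begin{equation}\label{eq:bessel}
\sum_i\|H_i\|_F^2\le\frac D{\tau-t}.
\end{equation}
By It\^o's formula, $dP_t(U_t)=\sum_iH_i\,dU_t^{(i)}$. Hence, with $z=R_tv$,
\[
-d(v^\top R_tv)=\sum_iz^\top H_iz\,dW_t^{(i)}+z^\top\Big(\sum_iu^{(i)}H_i-\sum_iH_iR_tH_i\Big)z\,dt .
\]
The integrands are bounded on $[0,\tau']$ for every $\tau'<\tau$. Since $R_t\succeq I/2$ and $\|z\|\le1$, the drift is at most $\beta_t(u)$, where
\[
\beta_t(x)=\max\big\{0,\lambda_{\max}(\Xi(x))\big\},\qquad\Xi(x)=\sum_ix^{(i)}H_i-\frac12\sum_iH_i^2 .
\]

To bound $\E\beta_t(u)$, first regard the $H_i$ as fixed. Since $\E e^{Z^{(i)}H_i}=e^{H_i^2/2}$, repeated use of (F3) gives $\E\Tr e^{\Xi(Z)}\le\Tr I$. For the nonnegative function $\psi(y)=e^y-1-y$, it follows that
\[
\E\psi(\beta_t(Z))\le\E\Tr\psi(\Xi(Z))\le-\E\Tr\Xi(Z)=\frac12\sum_i\|H_i\|_F^2 .
\]
The function $\beta_t$ is convex, nonnegative, and zero at the origin. On $[0,\infty)$, the function $\psi$ is convex and increasing, and $\psi(sy)\le s^2\psi(y)$ for $s\in[0,1]$. Thus $\psi\circ\beta_t$ is admissible. Let $u'$ be a copy of $u$ independent of $U_t$. From $e^y\le2+2\psi(y)$, \eqref{eq:dom}, and \eqref{eq:bessel},
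\[
\E e^{\beta_t(u')}\le2+\frac D{\tau-t}\le\frac{3D}{\tau-t}.
\]
The $H_i$ are functions of $U_t$, and $\MI(u;U_t)\le t\,\E\|u\|^2/2\le tm$. So (F4) gives $\E\beta_t(u)\le tm+\log(3D/(\tau-t))$.

As $t\uparrow\tau$, $P_t(U_t)\to P$ almost surely. This holds under Wiener measure by martingale convergence, and the law of $U$ is absolutely continuous with respect to Wiener measure. Hence $R_t\to I-P/2$. At time zero, $R_0\succeq I-P_0(0)$, where $P_0(0)$ is deterministic with trace at most $D$. By \eqref{eq:uv}, $\E v^\top P_0(0)v\le1/300$. Integrating the drift bound and using bounded convergence, we find
\[
\frac12\E\|Pv\|^2-\frac1{300}\le\int_0^\tau\Big(tm+\log\frac{3D}{\tau-t}\Big)dt=\frac{16D}{k^5}+\frac{\log(3eDk^2)}{k^2}.
\]
Substitute $D\le(k/100)^5$. The resulting bound decreases in $k\ge100$ and is below $1/600$ at $k=100$. This proves \eqref{eq:capture}.

Taking for $P$ the projector onto the span of $\bar v$ gives $\bar v=\E[Pv\,|\,u/k+Z]$, so $\E\|\bar v\|^2\le1/100$. For the other bound, let $(u',v')$ be an independent copy of $(u,v)$, and let
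\[
\Psi(y)=\E\big[v\exp\big(\langle u,y\rangle/k-\|u\|^2/(2k^2)\big)\big].
\]
Regard $\bar v$ as a function of the observation. A change of measure and $\|\bar v\|\le1$ give
\[
\E\|\bar v\|^2=\E\langle\bar v,v\rangle=\E\langle\bar v(Z),\Psi(Z)\rangle\le\big(\E\|\Psi(Z)\|^2\big)^{1/2}=\Big(\E\big[\langle v,v'\rangle e^{\langle u,u'\rangle/k^2}\big]\Big)^{1/2}.
\]
By \eqref{eq:uv}, $\E\langle v,v'\rangle^2=\|\E vv^\top\|_F^2\le1/(300D)$. Symmetry and \eqref{eq:dom} with $\Phi=\cosh\langle x,\cdot\rangle-1$ give $\E e^{\langle x,u\rangle}\le e^{\|x\|^2/2}$. Therefore $\E e^{2\langle u,u'\rangle/k^2}\le e^{4m/k^4}\le2$. The Cauchy--Schwarz inequality now yields $\E\|\bar v\|^2\le(150D)^{-1/4}$. This is at most $36/k$, because $k\le101D^{1/5}$.
\end{proof}

We now finish Case 3. Take the target $f=\frac1k\sum_lh_l\in\F$, where $(h_l,u_l,v_l)$ are independent copies of $(h,u,v)$. Then $Y=\frac1k\sum_lu_l+Z$. Let $\cA_l$ be generated by $Y$ and all $h_i$ with $i\ne l$, and put
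\[
\bar v_l=\E[v_l|\cA_l]=\E[v_l\,|\,u_l/k+Z],\qquad\zeta_l=v_l-\bar v_l,\qquad\Delta=(I-P)\sum_lv_l .
\]
Given the $h_i$ with $i\ne l$, the projector $P$ in \eqref{eq:proj} is a function of $u_l/k+Z$, so Lemma~\ref{lem:select} applies to it. Since $P$ and $\Delta-(I-P)\zeta_l$ are $\cA_l$-measurable,
\[
\E\langle\Delta,\zeta_l\rangle=\E\|(I-P)\zeta_l\|^2=\E\|(I-P)v_l\|^2-\E\|(I-P)\bar v_l\|^2\ge\frac1{24}-\frac2{100}\ge\frac1{50}.
\]
The $v_l$ are independent and centered, so Minkowski's inequality gives
\[
\Big(\E\Big\|\sum_l\zeta_l\Big\|^2\Big)^{1/2}\le\sqrt k+k\sqrt{36/k}=7\sqrt k .
\]
By the Cauchy--Schwarz inequality, $\E\|\Delta\|^2\ge k/350^2$. As $\Delta=2k(I-P)Lf$, \eqref{eq:proj} gives $r\ge1/(700^2k)$. Thus \eqref{eq:goal} holds in all three cases, and Theorem~\ref{thm:lower} is proved.\qed

\section{A Matching Example}\label{sec:example}
This section specializes the lower bound to Fourier features and shows that both of its exponents are attained.

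\subsection{Settings}
\noindent\textbf{Inputs and features.} Every node has the inputs $x_i=i/n$, $i=1,\ldots,n$, and $\rho$ is uniform on $[0,1]$. For $p<n/2$, the features $\phi_a(x)=\sqrt2\cos(2\pi ax)$, $a=1,\ldots,p$, are orthonormal both in $L^2(\rho)$ and in the empirical inner product. The targets are
\[
f_\theta=\frac\sigma{\sqrt n}\sum_{a=1}^p\theta_a\phi_a,\qquad\theta\in\Theta\subset\mathbb R^p .
\]
A sufficient statistic for node $j$ is
\[
\hat\theta_j=\Big(\frac1{\sigma\sqrt n}\sum_iy_{j,i}\phi_a(x_i)\Big)_{a\le p}=\theta+Z_j .
\]
Up to scaling, its coordinates are the energy scores of \cite{shahrampour}. We give risks in units of $\sigma^2/n$, so that the loss is the squared Euclidean error in $\theta$.

\noindent\textbf{Classes.} Call a compact convex set $\Theta$ \emph{homogeneous} if it is invariant under sign changes of the coordinates and under a transitive group of coordinate permutations. The $\ell_1$ balls are examples, and so are group-norm balls with groups of equal size.

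\subsection{Results}
\subsubsection{Comparison with an isolated node}
On a homogeneous class, a small set of fixed features has little value.

\begin{corollary}\label{cor:isolated}
In this setting, every homogeneous class satisfies $\cE_{D'}\ge(1-D'/p)\cE_0$. Consequently, if $p\ge1200D$, then
\[
\cR_D\ge\frac{c\,\cE_0}{\min\{\sqrt J,D^{1/5}\}} .
\]
\end{corollary}

In contrast, least squares on the pooled data with all $p$ features has risk $p/J$, which tends to zero as the network grows.

\begin{proof}
By (F1), some prior has Bayes risk $\cE_0$ for an isolated node. By concavity, so does its average over the symmetry group. The error matrix of the averaged prior commutes with the group, so it is $\cE_0/p$ times the identity on the span of the $\phi_a$. Under this prior, the Bayes risk for the loss $\|P_{V^\perp}(\tilde f-f)\|^2$ is at least $(p-D')\cE_0/p$ whenever $\dim V\le D'$. The second claim follows from \eqref{eq:sandwich} and Theorem~\ref{thm:lower}.
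\end{proof}

\subsubsection{Attaining the bound}
Fix integers $D'\ge D\ge k\ge2$. Let $m=\lfloor D/k\rfloor$, $K=\lceil2D'/m\rceil$, and $p=Km$, and take any $n>2p$. Divide the frequencies into $K$ bands of size $m$. Write $\theta_{[b]}$ for the part of $\theta$ in band $b$, and let
\begin{equation}\label{eq:class}
\Theta=\Big\{\theta:\ \sum_{b=1}^K\|\theta_{[b]}\|\le\sqrt m\Big\}.
\end{equation}
This is a multiple kernel learning ball for $K$ band-limited kernels. Node $j$ gives band $b$ the score $\|\hat\theta_{j,[b]}\|^2-m$ and selects the $k$ bands of highest score, hence at most $D$ features. We consider two ways to fit the coefficients.
\begin{enumerate}
\item[(a)] The node uses the network average $\bar\theta=\frac1J\sum_j\hat\theta_j$ on its selected bands.
\item[(b)] On a connected graph with neighborhoods $\mathcal N_j$, the nodes minimize the DeKRR-DDRF objective \cite{yang}, which here reads
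\[
\sum_j\Big\{\frac1{nJ}\sum_i\big(f_j(x_i)-y_{j,i}\big)^2+\mu\|f_j\|^2+\eta\sum_{j'\in\mathcal N_j}\sum_i\big(f_j(x_i)-f_{j'}(x_i)\big)^2\Big\},
\]
where $f_j$ ranges over the span of the features selected by node $j$.
\end{enumerate}

\begin{theorem}\label{thm:example}
Let $\nu=1$ for method (a) and $\nu=J$ for method (b). Suppose that
\begin{equation}\label{eq:cond}
k^2\le J\qquad\text{and}\qquad18k^5\log(2\nu D'/D)\le D .
\end{equation}
On the class \eqref{eq:class}, the risk of method (a), or of method (b) with suitable $\mu,\eta>0$, is at most $15m/k$, whereas $\cB_{D'}\ge\cE_0/2\ge0.075m$. The gain over the best baseline with $D'$ features is therefore at least $k/200$.
\end{theorem}

The size of the baseline enters \eqref{eq:cond} only through a logarithm. Thus the exponents in Theorem~\ref{thm:lower} cannot be improved even if $600D$ is replaced by a polynomial in $D$.

\begin{proof}
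\emph{The baseline.} Let $\theta$ have independent fair signs in the first band and zeros elsewhere. One node misjudges each sign with probability at least $\Pr(Z^{(1)}>1)>0.15$, and each such error costs at least one. Hence $\cE_0\ge0.15m$. The class is homogeneous and $p\ge2D'$, so Corollary~\ref{cor:isolated} and \eqref{eq:sandwich} give $\cB_{D'}\ge\cE_0/2$.

\emph{An auxiliary estimator.} Let $\mathcal S$ be the set of bands selected by all of the nodes $1,\ldots,\nu$. Consider the estimator that equals $\bar\theta$ on $\mathcal S$ and zero elsewhere. With $\varepsilon_b=\|\theta_{[b]}\|^2$, its loss is
\begin{equation}\label{eq:loss}
\sum_{b\notin\mathcal S}\varepsilon_b+\sum_{b\in\mathcal S}\|\bar\theta_{[b]}-\theta_{[b]}\|^2 .
\end{equation}
Let $\hat\varepsilon_b$ be the score of band $b$ on one node. Since $\varepsilon_b\le m$, for $|s|\le1/4$ we have
\[
\log\E e^{s(\hat\varepsilon_b-\varepsilon_b)}=-\frac m2\log(1-2s)-sm+\frac{2s^2\varepsilon_b}{1-2s}\le6ms^2 .
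\]
So each one-sided deviation of size $x\le3m$ has probability at most $e^{-x^2/(24m)}$. Put $\gamma=4m/k^2\le m$ and $q=e^{-\gamma^2/(24m)}$. From $m\ge D/(2k)$ we get $K/k\le5D'/D$, and \eqref{eq:cond} gives
\begin{equation}\label{eq:q}
e^{-m}\le q\le(2\nu D'/D)^{-6}\le\frac k{4e\nu K}.
\end{equation}

\emph{The missed bands.} The bands with $\varepsilon_b\le4\gamma$ have total energy at most $2\sqrt\gamma\sum_b\sqrt{\varepsilon_b}\le4m/k$. Also, at most $\sqrt{m/\gamma}=k/2$ bands have $\varepsilon_b\ge\gamma$.

Call a node \emph{misled} if at least $k'=\lceil k/2\rceil$ bands with $\varepsilon_b<\gamma$ score above $2\gamma$ on it. The scores of different bands are independent. By \eqref{eq:q}, the probability that one of the $\nu$ nodes is misled is at most
\[
\nu\binom K{k'}q^{k'}\le\nu(2eKq/k)^{k'}\le\nu(2\nu)^{-k'}\le2^{-k'}\le1/k .
\]
Since $\sum_b\varepsilon_b\le m$, this event contributes at most $m/k$ to the expected missed energy.

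A node that is not misled has fewer than $k$ bands scoring above $2\gamma$, so it selects all of them. Consider a band with $\varepsilon_b=2s\gamma$, where $s>2$. It scores at most $2\gamma$ on one of the $\nu$ nodes with probability at most $\nu q^{s^2}\le2^{-s^2}\le1/s$. Its contribution is thus at most $2\gamma$, and all such bands together contribute at most $k\gamma=4m/k$. The first sum in \eqref{eq:loss} therefore has expectation at most $9m/k$.

\emph{The fitted bands.} The second sum in \eqref{eq:loss} is at most $1/J$ times the maximum of $\binom Kk$ chi-square variables with $km$ degrees of freedom. Each satisfies $\E e^{\chi^2/4}=2^{km/2}$, and $\log(eK/k)\le m$ by \eqref{eq:q}. By Jensen's inequality, the expectation of this sum is at most
\[
\frac4J\Big(k\log\frac{eK}k+\frac{km}2\log2\Big)\le\frac{5.4\,km}J\le\frac{5.4\,m}k .
\]
The auxiliary estimator thus has risk at most $14.4m/k$. For $\nu=1$ it is method (a).

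\emph{Method (b).} As $\eta\to\infty$, the minimizer converges to the minimizer under the constraint that neighbors agree on the grid. The graph is connected and the features are orthonormal, so this constraint forces all $f_j$ to equal one function supported on the bands that every node selected. As $\mu\to0$, its coefficients tend to those of $\bar\theta$. The limit is the auxiliary estimator with $\nu=J$. For each of the finitely many selections, the minimizer is a linear function of the labels, whose second moments are bounded over $\Theta$. The risk therefore converges uniformly over $\Theta$, and it is at most $15m/k$ for suitable $\mu,\eta>0$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Fix $J,D\ge1$. Over all problems of Section~\ref{sec:model} in which the $J$ nodes have the same inputs and $\cR_D>0$,
\[
\sup\frac{\cB_{600D}}{\cR_D}=\Theta\big(\min\{\sqrt J,D^{1/5}\}\big).
\]
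\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:lower}. For the lower bound, use method (a) with $D'=600D$ and the largest $k$ allowed by \eqref{eq:cond}. If no $k\ge2$ is allowed, then $\min\{\sqrt J,D^{1/5}\}$ is bounded by an absolute constant. In that case take any nonzero homogeneous class with $p\ge1200D$. It has $\cB_{600D}\ge\cE_0/2\ge\cR_D/2$, because a node may select its own predictor as a feature.
\end{proof}

\section{Conclusion}\label{sec:end}
For fixed inputs, Gaussian noise, and compact convex symmetric classes, fitting $D$ locally selected features across a network gains at most a factor of order $D^{1/5}$ over $600D$ fixed features plus a private predictor. With common inputs, the exact order of the largest gain is $\min\{\sqrt J,D^{1/5}\}$. No change of score function, penalty, or solver can exceed this limit. To exceed it with $D$ features, an algorithm must let the labels of other nodes influence the selection.

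The results concern orders of worst-case risk. The constants are large and have not been optimized, so the bounds do not predict the improvements measured in \cite{yang}. The optimal baseline is shown to exist, but it depends on the class, its features need not be Fourier features, and we do not give an efficient way to compute it.

\begin{thebibliography}{99}
\bibitem{rahimi} A. Rahimi and B. Recht, ``Random features for large-scale kernel machines,'' in \emph{Proc. NIPS}, 2007.
\bibitem{xu} P. Xu, Y. Wang, X. Chen, and Z. Tian, ``COKE: Communication-censored decentralized kernel learning,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.
\bibitem{richards} D. Richards, P. Rebeschini, and L. Rosasco, ``Decentralised learning with random features and distributed gradient descent,'' in \emph{Proc. ICML}, 2020.
\bibitem{shahrampour} S. Shahrampour, A. Beirami, and V. Tarokh, ``On data-dependent random features for improved generalization in supervised learning,'' in \emph{Proc. AAAI}, 2018.
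\bibitem{yang} R. Yang, F. He, M. He, J. Yang, and X. Huang, ``Decentralized kernel ridge regression based on data-dependent random feature,'' arXiv:2405.07791, 2024.
\bibitem{agarwal} A. Agarwal, J. Langford, and C.-Y. Wei, ``Federated residual learning,'' arXiv:2003.12880, 2020.
\bibitem{afonin} A. Afonin and S. P. Karimireddy, ``Towards model-agnostic federated learning using knowledge distillation,'' in \emph{Proc. ICLR}, 2022.
\bibitem{park} S. Park, K. Hong, and G. Hwang, ``A kernel perspective on distillation-based collaborative learning,'' in \emph{Proc. NeurIPS}, 2024.
\bibitem{pal} A. Pal, ``Optimal lower bounds for networked information aggregation,'' arXiv:2608.15472, 2026.
\bibitem{bateni} M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam, ``Optimal rates for agentic networked information aggregation,'' arXiv:2609.05318, 2026.
\bibitem{krieg} D. Krieg, E. Novak, and M. Ullrich, ``On the power of adaption and randomization,'' arXiv:2406.07108, 2024.
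\bibitem{ingster} Yu. I. Ingster and I. A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{wald} A. Wald, \emph{Statistical Decision Functions}. Wiley, 1950.
\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{eldan} R. Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' \emph{Geom. Funct. Anal.}, vol.~23, 2013.
\bibitem{elalaoui} A. El Alaoui and A. Montanari, ``An information-theoretic view of stochastic localization,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
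\bibitem{kiefer} J. Kiefer and J. Wolfowitz, ``The equivalence of two extremum problems,'' \emph{Canad. J. Math.}, vol.~12, 1960.
\bibitem{gwsv} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\end{thebibliography}
\end{document}
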